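# The eigenvalue complementarity problem and the critical friction for Lyapunov stability

Claude

*Autonomous unpublished manuscript*

**Abstract** The eigenvalue complementarity problem (EiCP) is used to detect unstable equilibria of elastic systems in frictional contact. We determine how far its worst-case prediction lies from the true onset of instability. The systems considered are finite dimensional, linearly elastic and undamped, with lumped masses, a flat obstacle, Coulomb friction and inelastic impacts. Among those with $n$ contact nodes and stiffness condition number at most $\kappa>1$, positive complementary eigenvalues first appear at the friction coefficient $\mu_E=2\sqrt\kappa/(\kappa-1)$, whatever the value of $n$. We prove that Lyapunov instability first appears at $(2+o(1))/((\sqrt\kappa-1)\sqrt n)$ as $n\to\infty$, and never below $\mu_E/\sqrt n$. Thus arbitrarily small friction can destabilize a large, well-conditioned system whose EiCP has no solution. The bound $\mu_E/\sqrt n$ follows from a sufficient condition for stability made of at most $n$ symmetric problems. For plane systems of unit masses with no free coordinates and every node about to slip, the critical coefficient is of order $\mu_E/\sqrt{\min\{n,\kappa\}}$.

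**Keywords** Complementarity · Eigenvalue problems · Coulomb friction · Lyapunov stability

## 1 Introduction

Let $A$ and $B$ be real square matrices, with $B$ positive definite, and let $J$ be a set of indices with complement $\bar J$. The problem $\mathrm{GEiCP}_J$ asks for $\lambda>0$ and $x\ne0$ satisfying

$$
w=(\lambda B-A)x,\qquad x_J\ge0,\quad w_J\ge0,\quad x_J^Tw_J=0,\quad w_{\bar J}=0. \tag{1}
$$

The case $\bar J=\emptyset$ is the EiCP. The symmetric problem was analyzed in [14], and Júdice, Sherali and Ribeiro [7] developed formulations and a global algorithm for the asymmetric one.

The reason for solving (1) comes from mechanics. At an equilibrium of an elastic system with friction, a solution gives a motion that leaves the equilibrium along a ray [9, 13]. A global algorithm can also certify that no solution exists. One would like to conclude that the equilibrium is then stable, or at least that the friction coefficient at which solutions appear is a fair estimate of the one at which stability is lost.

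The conditions for divergence in [9, 13] are the closest earlier work. The related static criterion, positivity of the second-order work, is reviewed in [11]. Lyapunov stability itself has been studied by following the trajectories of a single mass [3]. For continuous bodies, small friction can destabilize steady sliding [1], and slip pulses can travel along an interface between different materials [15]. We know of no earlier determination of the friction needed to destabilize a static equilibrium with many contacts.

In this paper that threshold is found asymptotically, with its exact constant, for undamped systems with lumped masses and inelastic impacts. With $n$ contact nodes and a stiffness matrix of condition number at most $\kappa$, the worst-case thresholds are

$$
\frac{2\sqrt\kappa}{\kappa-1}\ \text{ for the solvability of (1)},\qquad
\frac{2+o(1)}{(\sqrt\kappa-1)\sqrt n}\ \text{ for Lyapunov instability}\quad(n\to\infty).
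$$

The gap has a simple cause. Along a ray the nodes slip simultaneously and must share the elastic energy that unloads them. In a vibrating system they can slip one at a time, each being unloaded by the whole vibration. Two contact nodes already suffice for instability with $A$ negative definite.

Section 2 describes the model and states the main theorems. Sufficient conditions for stability are proved in Sect. 3, and matching unstable systems are built in Sect. 4. Section 5 treats the case $\bar J=\emptyset$. An example and some conclusions close the paper.

## 2 The contact problem

Throughout, $|\cdot|$ is the Euclidean norm, $e$ is a vector of ones, and $y_+$ is the componentwise positive part of $y$.

### 2.1 Motions and equilibria

The configuration $u$ contains, for each contact node $i$, a gap $\nu_i\in\mathbb R$ and a tangential displacement $\tau_i$. The latter has one component in the plane and two in space. The remaining coordinates are called *free*, and there may be any number of them.

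The mass matrix $M$ is diagonal and positive, the stiffness matrix $K$ is symmetric positive definite, the load $f$ is constant, and $\mu>0$ is the friction coefficient. If $K$ has condition number at most $\kappa>1$, a change of time scale gives

$$I\preceq K\preceq\kappa I.$$

Following Moreau [10], a *motion* is a locally Lipschitz function $u$ whose velocity $\dot u$ is right continuous and of locally bounded variation, together with a reaction measure $dR$ with zero free components, such that for $t>0$

$$
\begin{aligned}
&M\,d\dot u+(Ku-f)\,dt=dR,\\
&\nu_i\ge0,\qquad dR_{\nu_i}\ge0\text{ is carried by }\{\nu_i=0\},\qquad \dot\nu_i=0\text{ when }\nu_i=0,\\
&dR_{\tau_i}=-\mu\,\xi_i\,dR_{\nu_i},\qquad |\xi_i|\le1,\qquad \xi_i^T\dot\tau_i=|\dot\tau_i|.
\end{aligned}\tag{2}
$$

An *equilibrium* is a constant motion $u^0$, and its reaction is $r^0=Ku^0-f$. It is *stable* if for each $\varepsilon>0$ there is $\delta>0$ such that every motion starting within $\delta$ of $(u^0,0)$ stays within $\varepsilon$ of it for as long as it is defined. Uniqueness of motions, which is delicate [2], is not assumed.

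From now on $u$ denotes the displacement from $u^0$.

### 2.2 The complementary eigenvalues of an equilibrium

Let $P$ be the set of *pressed* nodes, those with $r^0_{\nu_i}>0$. Let $J\subseteq P$ be the set of nodes that are *about to slip*, meaning that $r^0_{\tau_i}=-\mu r^0_{\nu_i}\theta_i$ for a unit vector $\theta_i$. Define the cone

$$
\mathcal C=\{u:\ \nu_i=0\ (i\in P),\quad \tau_i=0\ (i\in P\setminus J),\quad \tau_i=q_i\theta_i,\ q_i\ge0\ (i\in J)\}.
$$

A vector $u$ in the span of $\mathcal C$ is described by $x=(q,p)$, where $p$ collects the coordinates that do not belong to pressed nodes. The diagonal matrix $B$ and the matrix $A$ of (1) are defined by

$$
x^TBx=u^TMu,\qquad (Ax)_i=-\theta_i^T(Ku)_{\tau_i}-\mu(Ku)_{\nu_i}\ \ (i\in J),\qquad (Ax)_p=-(Ku)_p .
$$

The associated evolution problem is

$$
B\ddot x=Ax+w,\qquad \dot q\ge0,\quad w_J\ge0,\quad \dot q^Tw_J=0,\quad w_p=0. \tag{3}
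$$

This is a Lipschitz perturbation of a maximal monotone inclusion. Its solutions therefore exist for all $t\ge0$, are unique, and depend continuously on the initial state [4].

Suppose that the system is plane and that every node in contact is pressed. Then a solution of (3) is a motion for as long as $|x|$ stays below a fixed bound. Indeed, the reactions are

$$r_{\nu_i}=r^0_{\nu_i}+(Ku)_{\nu_i}>0,\qquad \theta_ir_{\tau_i}=-\mu r_{\nu_i}+w_i\quad(i\in J),$$

and $0\le w_i\le|(Ax)_i|$ almost everywhere, so Coulomb's law holds on $J$. At the other nodes the relevant inequalities are strict.

Since (3) is positively homogeneous, *an unbounded solution of (3) proves instability* of such an equilibrium. A solution of (1) provides the unbounded solution $e^{\sqrt\lambda\,t}x$.

Put

$$\mu_E=\mu_E(\kappa)=\frac{2\sqrt\kappa}{\kappa-1},\qquad \sigma=\sqrt\kappa-1 .$$

The next lemma is a form of the Kantorovich and Wielandt inequalities [6].

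**Lemma 1** *For $u$ in the span of $\mathcal C$, the vector $(Ku)_\nu=((Ku)_{\nu_i})_{i\in J}$ satisfies*

$$|u|\,|(Ku)_\nu|\le u^TKu/\mu_E,\qquad |(Ku)_\nu|\le\sigma\,(u^TKu)^{1/2}.$$

*Proof* Let $|u|=1$ and $s=u^TKu$. From $(K-I)(\kappa I-K)\succeq0$ we get $|Ku|^2\le(\kappa+1)s-\kappa$. As $u$ vanishes in the coordinates $\nu_i$, $i\in J$,

$$|(Ku)_\nu|^2\le|Ku|^2-s^2\le(s-1)(\kappa-s).$$

The last quantity is at most $s^2(\kappa-1)^2/(4\kappa)$ and at most $\sigma^2s$. □

The threshold for (1) is an elementary consequence.

**Theorem 1** *If $\mu<\mu_E$, then $x^TAx<0$ for all $x\neq0$, and (1) has no solution. If $\mu>\mu_E$, then (1) has a solution for some plane system consisting of one node of unit mass, with $I\preceq K\preceq\kappa I$.*

*Proof* By Lemma 1,

$$-x^TAx=u^TKu+\mu q^T(Ku)_\nu\ge(1-\mu/\mu_E)\,u^TKu,$$

whereas (1) implies $x^TAx=\lambda x^TBx>0$.

For the second claim take $u^TKu=\tau^2+\nu^2+(b_1\tau-b_3\nu)^2$ with $b_1^2+b_3^2=\kappa-1$. Choose the load so that $u^0=0$, $r^0_\nu=1$ and $r^0_\tau=-\mu$. Then $A=b_1(\mu b_3-b_1)-1$. Now

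$$
\max\{b_1(\mu b_3-b_1):\ b_1^2+b_3^2=1\}=\tfrac12\big(\sqrt{1+\mu^2}-1\big), \tag{4}
$$

and for any $D>0$ this number exceeds $1/D$ exactly when $\mu>\mu_E(1+D)$. Take $D=\kappa-1$. □

### 2.3 The critical friction coefficient

Let $\mu_L(n,\kappa)$ be the infimum of the coefficients $\mu$ for which some system, with at most $n$ contact nodes and stiffness condition number at most $\kappa$, has an unstable equilibrium.

**Theorem 2** *Let $n\ge1$ and $\kappa>1$.*

(a) *$\mu_L(n,\kappa)\ge\mu_E(\kappa)/\sqrt n$, with equality for $n=1$.*

(b) *If $n\ge2$ and $\kappa>n/(n-1)$, then*

$$\mu_L(n,\kappa)\le\frac{2\sqrt{1+D}}{D}<\mu_E(\kappa),\qquad D=\big(\sqrt{n\kappa}-\sqrt{n-1}\big)^2 .$$

(c) *If $n\kappa\to\infty$ with $\kappa$ bounded away from $1$, then*

$$\mu_L(n,\kappa)=\frac{2+o(1)}{(\sqrt\kappa-1)\sqrt n}.$$

The lower bounds cover all equilibria, in the plane or in space, including those with nodes that touch the obstacle without pressure. The upper bounds use only plane systems with $M=I$.

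Call an equilibrium *pure* if the system is plane, $M=I$, there are no free coordinates, and every node belongs to $J$. Problem (1) is then the EiCP with $B=I$. Define $\mu_L^0(n,\kappa)$ like $\mu_L(n,\kappa)$, but with pure equilibria only.

**Theorem 3** *There is an absolute constant $C_0$ such that, for all $n\ge1$ and $\kappa>1$,*

$$\frac{\mu_E(\kappa)}{64\sqrt{\min\{n,\kappa\}}}\le\mu^0_L(n,\kappa)\le\frac{C_0\,\mu_E(\kappa)}{\sqrt{\min\{n,\kappa\}}}.$$

## 3 Sufficient conditions for stability

Here and in Sect. 5.1, $C$ denotes constants that may depend on the system and the equilibrium, but not on the motion or the length of the time interval.

### 3.1 Reduction to slip paths

A *slip path* is a Lipschitz map $u:[0,T]\to\mathcal C$ such that $q(0)=0$ and each $q_i$ is nondecreasing. Its work is

$$\mathcal W(t)=\tfrac12u(t)^TKu(t)+\mu\sum_{i\in J}\int_0^t(Ku)_{\nu_i}\,dq_i .$$

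Along a straight path from the origin, $\mathcal W=-\frac12x^TAx$. Testing the work along all paths is an idea familiar from plasticity [12]. The following lemma justifies it for the dynamics (2).

**Lemma 2** *Suppose that the slip paths with $\mathcal W\le1$ on $[0,T]$ are bounded by a constant independent of the path and of $T$. Then the equilibrium is stable.*

*Proof* Let $E=\frac12\dot u^TM\dot u+\frac12u^TKu$. For a right continuous velocity of bounded variation, $d(\frac12\dot u^TM\dot u)\le\dot u^TM\,d\dot u$. Hence (2) gives

$$
dE\le-\mu\sum_i|\dot\tau_i|\,dR_{\nu_i}-\dot u^Tr^0\,dt. \tag{5}
$$

In particular, $E$ has no upward jumps and $\sqrt{E(t)}\le\sqrt{E(0)}+Ct$.

*Landing of the pressed nodes.* Fix $\varepsilon$ so small that $|u|\le\varepsilon$ implies $|(Ku)_{\nu_i}|\le r^0_{\nu_i}/2$ for $i\in P$. Consider a motion starting within $\delta$ of the equilibrium, up to the first time that $|u|=\varepsilon$.

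For $i\in P$, the acceleration $\ddot\nu_i$ is bounded above by a negative constant on $\{\nu_i>0\}$. An interval of this set cannot begin at a positive time, since $\nu_i=\dot\nu_i=0$ there. An interval beginning at time $0$ has length $O(\sqrt\delta)$. Thus all pressed nodes stay in contact after a time $O(\sqrt\delta)$, and until then $E=O(\delta)$. Take that time as the new origin and write $E_0=E(0)$.

*Comparison with a slip path.* Now $dR_{\nu_i}=(r^0_{\nu_i}+(Ku)_{\nu_i})\,dt$ for $i\in P$. For these nodes put

$$q_i(t)=\int_0^t|\dot\tau_i|,\qquad \Delta_i=\tau_i(t)-\tau_i(0),\qquad G_i=\mu r^0_{\nu_i}q_i+\Delta_i^Tr^0_{\tau_i}\ge0,$$

and let $G=\sum_{i\in P}G_i$. Since $r^0$ vanishes outside $P$, (5) yields

$$
E(t)+G(t)+\mu\sum_{i\in P}\int_0^t(Ku)_{\nu_i}\,dq_i\le E_0. \tag{6}
$$

Let $Z=Z(T)=\sup_{[0,T]}(E+G)$, and suppose that $Z\le1$. On $[0,T]$ we have $|u|\le C\sqrt Z$. For $i\in P\setminus J$, the bound $G_i\le Z$ gives $q_i\le CZ$. For $i\in J$ it gives $q_i-\theta_i^T\Delta_i\le CZ$. Therefore $q_i\le C\sqrt Z$ and, because $|\Delta_i|\le q_i$,

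$$|\Delta_i-q_i\theta_i|^2\le2q_i(q_i-\theta_i^T\Delta_i)\le CZ^{3/2}.$$

Obtain $\hat u$ from $u$ by replacing $\tau_i$ with $q_i\theta_i$ for $i\in J$, and with $0$ for $i\in P\setminus J$. Then $\hat u$ is a slip path and $|u-\hat u|\le C(\sqrt{E_0}+Z^{3/4})$. By (6) and $E_0\le Z$, its work satisfies

$$\tfrac12\dot u^TM\dot u+G+\mathcal W\le\eta,\qquad \eta=C\big(\sqrt{E_0Z}+Z^{5/4}\big).$$

The hypothesis and homogeneity give $|\hat u|\le C\sqrt\eta$ on $[0,T]$. Hence $|\mathcal W|\le C\eta$, and then $E+G\le C\eta$. We have shown that

$$Z\le C\big(\sqrt{E_0Z}+Z^{5/4}\big).$$

Consequently there is $z_*>0$ such that $Z\le z_*$ implies $Z\le CE_0$. The function $Z(T)$ is continuous, since $E+G$ is right continuous and has no upward jumps, and $Z(0)=E_0$. For small $\delta$ it follows that $Z\le CE_0=O(\delta)$ throughout. In particular $|u|$ never reaches $\varepsilon$. □

Both applications of Lemma 2 use the following estimate, in which $\ell$ will be the total slip $e^Tq$.

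**Lemma 3** *Let $\ell$ be nondecreasing and Lipschitz with $\ell(0)=0$, and let $Y(t)=1+\int_0^th\,d\ell$ with $h\geq0$ continuous. Suppose that, for some $\gamma\in(0,1)$,*

$$h\le C\sqrt Y,\qquad \ell\le C\sqrt Y,\qquad h\ell\le2\gamma Y .$$

*Then $Y$ is bounded in terms of $C$ and $\gamma$ alone.*

*Proof* While $\ell\le1$, the first inequality gives $\sqrt Y\le1+C/2$. Afterwards $Y\ell^{-2\gamma}$ is nonincreasing, by the third. The second then gives $Y\le(1+C/2)^2\max\{1,C^2Y\}^\gamma$. □

### 3.2 A test by symmetric problems

**Theorem 4** *The equilibrium is stable if, for every $i\in J$,*

$$
u^TKu+\mu\,(e^Tq)\,(Ku)_{\nu_i}>0\qquad\text{for all }u\in\mathcal C\setminus\{0\}. \tag{7}
$$

*In particular, it is stable if $\mu\sqrt{|J|}<\mu_E$.*

*Proof* If $J=\emptyset$, Lemma 2 applies at once. Otherwise let $h=\mu\max_{i\in J}(-(Ku)_{\nu_i})_+$ and $\ell=e^Tq$. By (7) and compactness, there is $\gamma\in(0,1)$ with $h\ell\le\gamma\,u^TKu$ on $\mathcal C$.

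On a slip path with $\mathcal W\le1$ we have $\frac12u^TKu\le Y=1+\int h\,d\ell$. The three hypotheses of Lemma 3 follow, so the path is bounded and Lemma 2 applies.

The last statement follows from $e^Tq\le\sqrt{|J|}\,|u|$ and Lemma 1. □

Write the form in (7) as $-x^TA_ix$ with $A_i$ symmetric. The maximum of $x^TA_ix/x^TBx$ over the cone is the largest real $\lambda$ for which (1), with $A_i$ in place of $A$, has a nonzero solution; compare [7, 14]. Thus (7) says that $|J|$ *symmetric* problems have no solution with $\lambda\ge0$. For $|J|=1$ it is the static criterion that $x^TAx<0$ on the cone.

### 3.3 The sharp constant for many contacts

The next lemma rests on the classical dyadic estimate for triangular truncation [8].

**Lemma 4** *Let $q:[0,T]\to\mathbb R^n$ be Lipschitz and componentwise nondecreasing, with $q(0)=0$. For every $n\times n$ matrix $N$, with spectral norm $\|N\|$,*

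$$\Big|\int_0^T\dot q^TNq\,dt\Big|\le\tfrac12(2+\log_2n)\,\|N\|\,|q(T)|^2 .$$

*Proof* Let $x=q(T)$ and discard its zero components. Take independent random times $X_i$ with distribution functions $q_i/x_i$. They are almost surely distinct, and the integral is the expectation of

$$\tfrac12\sum_iN_{ii}x_i^2+\sum_{X_j<X_i}N_{ij}x_ix_j .$$

The first term is at most $\frac12\|N\||x|^2$ in absolute value.

For the second, order the indices by $X_i$ and bisect the list repeatedly. This splits the sum into at most $\lceil\log_2n\rceil$ levels. Each level is a sum of terms $x_{U'}^TN_{U'U}x_U$ in which all the index sets $U,U'$ are disjoint. It is therefore bounded by $\|N\|\sum|x_U||x_{U'}|\le\frac12\|N\||x|^2$. □

**Theorem 5** *Every equilibrium of a system with at most $n$ contact nodes and $I\preceq K\preceq\kappa I$ is stable if*

$$\tfrac14\,n\sigma^2\mu^2+(\kappa-1)(2+\log_2n)\,\mu<1 .$$

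*Proof* For $u\in\mathcal C$, let $\bar u$ minimize the elastic energy among the vectors of $\mathcal C$ with the same $q$. Put $\tilde u=u-\bar u$ and $a=(\tilde u^TK\tilde u)^{1/2}$. Then $\bar u$ is linear in $q$, and

$$u^TKu=\bar u^TK\bar u+a^2,\qquad |q|^2\le\bar u^TK\bar u\le\kappa|q|^2 .$$

By Lemma 1, $|(K\tilde u)_\nu|\le\sigma a$, and $(K\bar u)_\nu=Nq$ for a matrix with $\|N\|\le\sigma\sqrt\kappa\le\kappa-1$.

Let $\vartheta=1-(\kappa-1)(2+\log_2n)\mu>0$ and $\ell=e^Tq$. On a slip path with $\mathcal W\le1$, Lemma 4 gives

$$\tfrac12\big(\vartheta|q|^2+a^2\big)\le Y:=1+\int\mu\sigma a\,d\ell .$$

Since $\ell\le\sqrt n|q|$, we get $a\ell\le\sqrt{n/\vartheta}\;Y$. Lemma 3 applies with $h=\mu\sigma a$ and $\gamma=\frac12\mu\sigma\sqrt{n/\vartheta}<1$. Hence $q$ and $a$ are bounded, and Lemma 2 completes the proof. □

## 4 Instability without positive complementary eigenvalues

**Theorem 6** *Let $n\ge2$, $\kappa>n/(n-1)$ and $\mu>2\sqrt{1+D}/D$, with $D$ as in Theorem 2. There is a plane system with $n$ contact nodes, fewer than $2n$ free coordinates, $M=I$ and stiffness condition number at most $\kappa$ that has an unstable equilibrium. The solutions of the corresponding problem (3) grow exponentially for a nonempty open cone of initial states.*

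*Proof* We first allow the masses of the free coordinates to differ slightly from $1$.

*The system.* Let $m$ be a power of two with $n\le m<2n$. Let $H$ consist of $n$ rows of a Hadamard matrix of order $m$, divided by $\sqrt m$. Thus $HH^T=I$ and $|H_{ik}|=m^{-1/2}$. For $\tau,\nu\in\mathbb R^n$ and $p\in\mathbb R^m$, define

$$
u^TKu=|u|^2+|b_1\tau+b_2Hp-b_3\nu|^2+b_2^2\big(|p|^2-|Hp|^2\big). \tag{8}
$$

If $b_1^2+b_2^2+b_3^2\le\kappa-1$, then $I\preceq K\preceq\kappa I$. Choose the load so that $u^0=0$, $r^0_{\nu_i}=1$ and $r^0_{\tau_i}=-\mu$ for all $i$.

Put $s=1+b_2^2$. Give the contact nodes unit mass. Give the free coordinates masses $M_k$ for which the frequencies $\omega_k=\sqrt{s/M_k}$ are linearly independent over the rationals. Problem (3) becomes

$$\ddot q+q-(\mu b_3-b_1)(b_1q+b_2Hp)=w,\qquad M_k\ddot p_k+sp_k+b_1b_2(H^Tq)_k=0 .$$

Set $v=\dot q$, $\rho=b_1(\mu b_3-b_1)$ and

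$$\zeta_k=b_2(\mu b_3-b_1)\Big(p_k+\frac{b_1b_2}{s}(H^Tq)_k-\mathrm i\,\frac{\dot p_k}{\omega_k}\Big).$$

With $\alpha=1-\rho/s$ and $c=\rho(s-1)/s$, the equations read

$$
\dot v+\alpha q=H\operatorname{Re}\zeta+w,\qquad \dot\zeta_k=\mathrm i\omega_k\zeta_k+c\,(H^Tv)_k . \tag{9}
$$

*The parameters.* Take $s=\sqrt{\kappa(n-1)/n}$, which lies in $(1,\kappa)$. The ratio $\alpha/(nc)$ decreases with $\rho>0$ and equals $1$ at

$$\rho_0=\frac{s}{1+n(s-1)}=\frac{\kappa-s}{D}.$$

By (4) and $\mu>\mu_E(1+D)$, the constraint $b_1^2+b_3^2\le\kappa-s$ allows all values of $\rho$ slightly above $\rho_0$. We can therefore arrange that $\alpha,c>0$ and

$$
1-\frac1m<\frac{\alpha}{nc}<1 . \tag{10}
$$

*An invariant cone.* Let $\ell=e^Tq$. Since $v\ge0$ and $v^Tw=0$, (9) gives

$$\frac{d}{dt}|\zeta|^2=2c\,v^TH\operatorname{Re}\zeta=c\,\frac{d}{dt}\big(|v|^2+\alpha|q|^2\big),\qquad \frac d{dt}|\zeta_k|\le\frac{c\,\dot\ell}{\sqrt m}.$$

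Hence the closed cone

$$\mathcal K=\Big\{(q,v,\zeta):\ q\ge0,\ \ v\ge0,\ \ \max_k|\zeta_k|\le\frac{c\ell}{\sqrt m},\ \ |\zeta|^2\ge c\big(|v|^2+\alpha|q|^2\big)\Big\}$$

is forward invariant. Its interior is nonempty. Indeed, take $q=e$, a small $v>0$, and each $|\zeta_k|$ slightly below $cn/\sqrt m$, and use $nc>\alpha$.

*Every nonzero solution in $\mathcal K$ has unbounded slip.* Suppose that $q$ is bounded. Then $q\to q^*$ and $v$ is integrable, so $e^{-\mathrm i\omega_kt}\zeta_k\to\zeta_k^*$. Put $\ell^*=e^Tq^*>0$ and $\Phi=m^{-1/2}\sum_k|\zeta_k^*|$. The inequalities defining $\mathcal K$ give

$$c\ell^*\Phi\ \ge\ |\zeta^*|^2\ \ge\ c\alpha|q^*|^2\ \ge\ c\alpha(\ell^*)^2/n .$$

If all three were equalities, each $|\zeta_k^*|$ would be $0$ or $c\ell^*/\sqrt m$. Then $\alpha/(nc)$ would be an integer multiple of $1/m$, contrary to (10). So $\Phi>\alpha\ell^*/n$, and $\Phi>\alpha q_i^*$ for some $i$.

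The force $(H\operatorname{Re}\zeta)_i$ differs by $o(1)$ from the Lipschitz function

$$t\mapsto\sum_kH_{ik}\operatorname{Re}\big(e^{\mathrm i\omega_kt}\zeta_k^*\big).$$

By Kronecker's theorem, this function comes arbitrarily close to $\Phi$ at arbitrarily large times. As $w_i\ge0$, there are $\eta>0$ and infinitely many disjoint intervals of length $\eta$ on which $\ddot q_i\ge\eta$. Since $\dot q_i\ge0$, each of them adds at least $\eta^3/2$ to $q_i$. This is a contradiction.

*Exponential growth.* The section $\mathcal K\cap\{\ell=1\}$ is compact. By continuous dependence and monotonicity of $\ell$, there is a common time by which $\ell\ge2$ for all solutions starting in it. Homogeneity and invariance give exponential growth, and the equilibrium is unstable.

*Unit masses.* The hypotheses are strict inequalities, so the construction works with a slightly smaller $\kappa$. The masses $M_k$ can be taken arbitrarily close to $1$. Using $\sqrt{M_k}\,p_k$ as free coordinates then gives $M=I$ and keeps the condition number below $\kappa$. □

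*Proof of Theorem 2* Part (a) follows from Theorems 4 and 1.

Part (b) follows from Theorem 6. The strict inequality holds because $\mu_E$ is decreasing and

$$1+D-\kappa=\big(\sqrt{(n-1)\kappa}-\sqrt n\big)^2>0 .$$

For the upper bound in (c), the case $n=1$ is covered by $\sigma\mu_E<2$. For $n\ge2$, part (b) eventually applies and $D\ge n\sigma^2\to\infty$. Hence $\sigma\sqrt n\,\mu_L\le2\sqrt{1+1/D}\to2$.

For the lower bound, pass to a subsequence on which either $\kappa\to\infty$, or $\kappa$ is bounded and $n\to\infty$. In the first case, (a) gives $\sigma\sqrt n\,\mu_L\ge2\sqrt\kappa/(\sqrt\kappa+1)\to2$. In the second, for any fixed $t<1$, Theorem 5 eventually applies to all $\mu\le2t/(\sigma\sqrt n)$. □

## 5 The problem without free coordinates

For a pure equilibrium, orient each tangential axis so that $\theta_i=1$. Let $S$ be the tangential block of $K$, and let $N$ be the block with normal rows and tangential columns. Then (3) is

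$$
\ddot q=Aq+w,\qquad A=-(S+\mu N),\qquad \dot q\ge0,\quad w\ge0,\quad \dot q^Tw=0 . \tag{11}
$$

### 5.1 A bound independent of the number of contacts

**Theorem 7** *A pure equilibrium with $I\preceq K\preceq\kappa I$ is stable if $\mu\le1/(32(\kappa-1))$.*

*Proof* As in Lemma 2, a motion starting within $\delta$ of the equilibrium has all its nodes in contact after a time $O(\sqrt\delta)$. After that, wherever $\dot q_i<0$ we have $\ddot q_i=(Aq)_i+2\mu r_{\nu_i}$, which is bounded below by a positive constant near the equilibrium. Backward slip therefore ends in a further time $O(\sqrt\delta)$, with $E$ still $O(\delta)$. From then on the motion obeys (11) while it remains small. It suffices to bound the solutions of (11) by a constant times their initial state.

Write $v=\dot q$, $\varphi=\frac12|v|^2$ and $|y|_S^2=y^TSy$, and put

$$\eta=\mu\sigma<\frac1{32\sqrt\kappa},\qquad X=|v|^2+|(Aq)_+|^2+|v^TAq|,\qquad X_0=X(0).$$

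Lemma 1 gives $\mu|Ny|\le\eta|y|_S$. Almost everywhere $v^Tw=\dot v^Tw=0$. Hence $\dot\varphi=v^TAq$ and $\ddot\varphi=|\dot v|^2+v^TAv$. As $-v^TAv\le2\kappa|v|^2$,

$$
\int_0^T|\dot v|^2\le\dot\varphi(T)+X_0+2\kappa\int_0^T|v|^2 . \tag{12}
$$

*A filtered energy.* We use a multiplier of Zames–Falb type [16]. Define $y$ by $\dot y+\eta y=v$, $y(0)=0$, and let $\bar w=\eta\dot y-A(q-y)$. Then

$$\ddot y-Ay=w-\bar w,\qquad \dot{\bar w}=\eta(w-\bar w),\qquad \bar w(0)\ge-(Aq(0))_+ .$$

Thus $\bar w\ge-e^{-\eta t}(Aq(0))_+$, and so $v^T(\ddot y-Ay)\le e^{-\eta t}|v|\sqrt{X_0}$. Since $v,y\ge0$, the terms on the left satisfy

$$v^T\ddot y\ge\dot\varphi-\eta|v|^2,\qquad v^TSy=\tfrac12\tfrac d{dt}|y|_S^2+\eta|y|_S^2,\qquad \mu v^TNy\ge-\tfrac\eta2\big(|v|^2+|y|_S^2\big).$$

It follows that

$$
\frac d{dt}\Big(\varphi+\tfrac12|y|_S^2\Big)+\frac\eta2|y|_S^2\le2\eta|v|^2+Ce^{-2\eta t}X_0 . \tag{13}
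$$

In particular $\varphi=O(e^{4\eta t})$. Moreover, $\int_0^Tv^Ty=\frac12|y(T)|^2+\eta\int_0^T|y|^2$ and $S\succeq I$, so (13) implies

$$
\varphi(T)+\tfrac12\int_0^Tv^Ty\le2\eta\int_0^T|v|^2+CX_0 . \tag{14}
$$

*A lower bound for $\int v^Ty$.* Let $b=2\sqrt\kappa$, and define $z$ by $\dot z+bz=v$, $z(0)=0$. Since $v\ge0$ and $b\geq\eta$, we have $0\le z\le y$. Therefore

$$2b\,v^Ty\ge2b\,v^Tz\ge|v|^2-|\dot z|^2 .$$

Multiplying $\ddot z+b\dot z=\dot v$ by $\dot z$ gives $b^2\int_0^T|\dot z|^2\le b|v(0)|^2+\int_0^T|\dot v|^2$. Combining these two estimates with (12) and (14), we obtain

$$\Psi(T):=\varphi(T)+\Big(\frac1{8b}-2\eta\Big)\int_0^T|v|^2-CX_0\ \le\ \frac{\dot\varphi(T)}{4b^3}.$$

The coefficient of the integral is positive, so $\dot\Psi\ge\dot\varphi\ge4b^3\Psi$. If $\Psi$ were ever positive, it would grow at least like $e^{4b^3t}$, contradicting $\varphi=O(e^{4\eta t})$. Hence $\Psi\le0$.

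*Conclusion.* We now have $\varphi\le CX_0$ and $\int_0^\infty|v|^2\le CX_0$. As $\liminf_{T\to\infty}\dot\varphi(T)\le0$, (12) also gives $\int_0^\infty|\dot v|^2\le CX_0$.

Since $\dot v\ge Aq$ and $v^TAq=v^T\dot v$, we have $X\le2(|v|^2+|\dot v|^2)$ almost everywhere. Restarting the argument at any time $t$ yields $\int_t^\infty X\le CX(t)$. As in Datko's theorem [5], this differential inequality gives $\int_t^\infty X\le CX_0e^{-t/C}$. Summing over unit intervals, we find $\int_0^\infty|v|\le C\sqrt{X_0}$, which bounds $q$. □

### 5.2 A growing slip pulse

We construct a pulse that circulates on a ring, a discrete relative of those in [15]. The symmetric problem is first solved under a prescribed travelling force. The coupling is then chosen so that it produces this force.

**Theorem 8** *Let $\delta=10^{-5}$ and $C_1=11000$. Suppose that*

$$1/\delta\le n\le\delta\kappa/33,\qquad \mu\ge2C_1\sqrt{33/(\delta n\kappa)} .$$

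*Then there is a pure equilibrium with $n$ nodes and stiffness condition number at most $\kappa$ for which (11) has an exponentially growing solution.*

*Proof* Put $\beta=\sqrt{33/(\delta n\kappa)}$ and $\epsilon=\delta\beta^2n=33/\kappa$. Then $\beta\le1/n\le\delta$ and $\epsilon\le\delta^2$. We seek a solution

$$q_j(t)=e^{\beta t}Q(t-j),\qquad j\in\mathbb Z/n\mathbb Z,$$

with $Q$ of period $n$ and $V=Q'+\beta Q\ge0$.

For $\omega\in(2\pi/n)\mathbb Z$, write $\hat V(\omega)=\int_0^nVe^{-\mathrm i\omega t}dt$ and $z=\beta+\mathrm i\omega$, so that $\hat Q=\hat V/z$. Real circulant matrices act on such waves as the Fourier multipliers $k(\omega)$ that are $2\pi$-periodic and satisfy $k(-\omega)=\overline{k(\omega)}$. Let $s$ be the periodic multiplier equal to $\epsilon+|z|^2$ for $|\omega|\le\pi$. Then

$$
z+s(\omega)/z=2\beta+\epsilon/z\qquad(|\omega|\le\pi). \tag{15}
$$

Let $\Omega$ be the set of frequencies with $|\omega|\le\delta$, and define

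$$\Phi(t)=\frac1{|\Omega|}\sum_{\omega\in\Omega}\cos\omega t,\qquad F=\beta\big(\Phi-\tfrac{15}{16}\big).$$

On $\Omega$ we have $\hat\Phi=n/|\Omega|\le2\pi/\delta$.

*The forced problem.* Consider the pairs $(g,s_0)$ with $s_0\in[0,1]$ and $g:\Omega\to\mathbb C$ satisfying

$$g(-\omega)=\overline{g(\omega)},\qquad |g(\omega)|\le C_1\beta|z| .$$

They form a finite-dimensional compact convex set. Extend $g$ by zero to $[-\pi,\pi]$ and then periodically, and let $k=g+s_0\mathbf 1_{2\pi\mathbb Z}$.

Let $\mathcal B$ be the bounded operator on periodic $L^2$ functions with multiplier

$$\beta+\big(s(\omega)+k(\omega)\mathbf 1_{|\omega|>\pi}\big)/z .$$

Its real part is at least $\beta-2C_1\beta\delta/\pi\ge\beta/2$. We claim that the periodic problem

$$
V'+\mathcal BV=F+W,\qquad V\ge0,\quad W\ge0,\quad VW=0 \tag{16}
$$

has a unique solution $V\in H^1$, which depends continuously in $L^2$ on $(g,s_0)$.

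To see this, replace $\mathcal B$ by a constant $a>0$ and $F$ by any $h\in L^2$. The result is a scalar reflected equation whose period map is a contraction. It has a unique periodic solution $\mathcal R_ah\in H^1$, and monotonicity shows that $\mathcal R_a$ is $1/a$-Lipschitz in $L^2$. For large $a$ we have $\|a-\mathcal B\|<a$, uniformly in $(g,s_0)$. The map $V\mapsto\mathcal R_a(F+(a-\mathcal B)V)$ is then a uniform contraction, which proves the claim.

*The pulse is narrow.* Let $m=\int_0^nV$. Multiplying (16) by $V$ gives $\int FV\ge0$, that is, $\int(1-\Phi)V\le m/16$.For $\omega\in\Omega$, more than half of the $\omega'\in\Omega$ satisfy $\omega-\omega'\in\Omega$. Sum the inequality

$$1-\cos\omega t\le2(1-\cos\omega't)+2\big(1-\cos(\omega-\omega')t\big)$$

over these $\omega'$. This gives $1-\cos\omega t\le8(1-\Phi(t))$, whence

$$
\operatorname{Re}\hat V(\omega)\ge m/2\qquad(\omega\in\Omega). \tag{17}
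$$

*The pulse is not small.* Let $\psi\ge0$ be the periodized Fejér kernel with $\hat\psi(\omega)=(1-|\omega|/(32\delta))_+$. Then

$$\int\psi=1,\qquad \psi\le32\delta/\pi+1/n\le12\delta,\qquad \int F\psi\ge\beta/32 .$$

Also $Q(t)=\int_0^\infty e^{-\beta r}V(t-r)\,dr\le m/(1-e^{-\beta n})\le2m/(\beta n)$. Multiply (16) by $\psi$, and use $W\ge0$ and (15):

$$\frac\beta{32}\le2\beta\int V\psi+\epsilon\int Q\psi\le26\,\delta\beta m .$$

Hence $m\ge1/(832\delta)$.

*The coupling.* Define a new pair by

$$\tilde g(\omega)=-\frac{\beta z\,\hat\Phi(\omega)}{\hat V(\omega)}\quad(\omega\in\Omega),\qquad \tilde s_0=\frac{15\beta^2n}{16m}.$$

By (17) and the bound on $m$, we have $|\tilde g|\le3328\pi\beta|z|\le C_1\beta|z|$ and $0\le\tilde s_0\le780\epsilon\le1$. Brouwer's theorem provides a fixed point of $(g,s_0)\mapsto(\tilde g,\tilde s_0)$.

At this point $k\hat Q=-\hat F$ for $|\omega|\le\pi$, so (16) becomes

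$$(z^2+s+k)\hat Q=\hat W\qquad\text{for every }\omega .$$

Let $S$ and $N$ be the circulants with multipliers $s+s_0\mathbf 1_{2\pi\mathbb Z}$ and $g/\mu$. Then $q$ solves (11) with $w_j=e^{\beta t}W(t-j)$, and it grows exponentially because $m>0$.

Finally, $S$ is symmetric and $\epsilon I\preceq S\preceq11I$. Since $\mu\ge2C_1\beta$, we also have $N^TN\preceq S/4$. Therefore

$$\frac12\begin{pmatrix}S&0\\0&I\end{pmatrix}\preceq K:=\begin{pmatrix}S&N^T\\N&I\end{pmatrix}\preceq\frac32\begin{pmatrix}S&0\\0&I\end{pmatrix},$$

and $K$ has condition number at most $33/\epsilon=\kappa$. Choose the load as in Theorem 6. □

*Proof of Theorem 3* The lower bound follows from Theorems 4 and 7, since $1/(32(\kappa-1))=\mu_E/(64\sqrt\kappa)$.

For the upper bound let $n'=\min\{n,\lfloor\delta\kappa/33\rfloor\}$. If $n'\ge1/\delta$, apply Theorem 8 with $n'$ nodes and use $\kappa^{-1/2}\le\mu_E/2$. Otherwise $\min\{n,\kappa\}$ is bounded by an absolute constant, and the example of Theorem 1 suffices. □

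## 6 An example and conclusions

In (8), take $n=m=2$, $(b_1,b_2,b_3)=(1,2,10)$, free masses $1$ and $2$, and $\mu=1/6$. This system has six coordinates and $\kappa=106$, so $\mu<\mu_E\approx0.196$. The matrix $A$ is negative definite, and a complete search finds no solution of (1). Yet $\alpha=13/15$ and $c=8/15$ satisfy (10), and the frequencies have ratio $\sqrt2$. By the proof of Theorem 6, the equilibrium is exponentially unstable.

Table 1 evaluates the bounds of Theorem 2(a) and (b), rounded outwards.

**Table 1** Critical friction coefficients for $\kappa=100$

| $n$ | Threshold $\mu_E$ for (1) | Lower bound on $\mu_L$ | Upper bound on $\mu_L$ |
|---|---|---|---|
| 2 | 0.202 | 0.142 | 0.153 |
| 10 | 0.202 | 0.0638 | 0.0700 |
| 100 | 0.202 | 0.0202 | 0.0223 |
| 1000 | 0.202 | 0.00638 | 0.00703 |

Unsolvability of the asymmetric problem (1) is thus no certificate of stability, even when the second-order work is positive. The symmetric problems of Theorem 4 do provide a certificate, and its worst-case range is asymptotically optimal as $\kappa\to\infty$, uniformly in $n$.

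The thresholds are worst-case statements about undamped systems. The unstable examples have long-range couplings and may grow slowly. Damped systems, sparse finite element matrices and the exact constant in Theorem 3 are not settled here.
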